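\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{On Exact Simulation of Adaptively Queried Paths: The Beta Process and L\'evy Processes with Monotone L\'evy Density}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A path of the beta process has infinitely many atoms and is usually replaced by an approximation. We show that one path can instead be evaluated exactly, at times chosen adaptively and in any order. The result holds for every L\'evy process whose L\'evy measure has a nonincreasing density of infinite mass on $(0,\infty)$, whether the variation is finite or infinite. We work in the real-number model, with access to the L\'evy tail, two truncated moments and one inverse function of Ferguson--Klass type. Apart from maintaining a sorted list, the expected cost of each evaluation, given the whole past, is bounded by an absolute constant. All three-parameter beta processes are covered, in some cases after a preliminary draw of the atoms larger than $1/2$. We also prove that no algorithm using the L\'evy density, its tail, the inverse tail and truncated moments is exact for all smooth L\'evy densities, even at a single time.
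\end{abstract}

\section{Introduction}
Hjort (1990) constructed the beta process as a prior for cumulative hazards. Thibaux \& Jordan (2007) brought it to latent feature models, and Teh \& G\"or\"ur (2009) added a discount parameter that produces power laws. Simulation usually relies on a finite substitute. One may truncate a series (Ferguson \& Klass, 1972; Bondesson, 1982), approximate the increments (Damien et al., 1995), or use finitely many independent weights (Paisley \& Carin, 2009). The resulting errors have been studied by Campbell et al.\ (2019), Lee et al.\ (2019) and Nguyen et al.\ (2020).

Al Labadi \& Zarepour (2014) coupled the Paisley--Carin approximations with the Ferguson--Klass series so that they converge almost surely. Their motive was to follow an individual path of the process, rather than only its law. This suggests a stronger question. Can a computer work with the path itself, without error, and pay only for the values that are looked at?

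If the times of interest are known in advance, this is a question about independent increments. Exact methods for increments are available for several families (Chi, 2012; Dassios et al., 2020; Bladt \& Gonz\'alez C\'azares, 2025). A user who bisects for a quantile, or refines a grid where the path moves fastest, needs more. Each new value must be consistent with earlier values on both sides, and the next time depends on those values. Explicit bridges solve this problem for Brownian motion and the gamma process (Gaines \& Lyons, 1997; Avramidis et al., 2003). In general not even the transition density is explicit. Moreover, splitting an increment by rejection is slow where its density is small, and an adaptive user can search for such increments.

Our main result, Theorem~\ref{main}, answers the question for all nonincreasing L\'evy densities of infinite mass on $(0,\infty)$. In the cost model of Section 2, a single algorithm answers adaptive queries exactly. Apart from maintaining a sorted list, its conditional expected cost per query is bounded by a constant that depends neither on the process nor on the queries. The algorithm stores finitely many intervals, and for each it keeps a few jumps partly unspecified. The key fact is that an unusually small density does not survive subdivision (Theorem~\ref{contract}). Expensive intervals can therefore be eliminated, at bounded expected cost, before the user sees them.

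Section 2 gives the series representation and the cost model. Section 3 describes the stored intervals and proves the contraction property. Section 4 contains the algorithm and its applications to the beta process and to first passage. Section 5 shows that the shape condition cannot simply be omitted. Section 6 compares the results with earlier methods, and Section 7 concludes. The density estimates are proved in Appendix A.

\section{The Beta Process and Its Series Representation}
Let $B_0$ be a continuous finite measure on $\mathbb R$ with mass $\gamma>0$, and write $B_0(x)=B_0((-\infty,x])$. The beta process with discount $\alpha\in[0,1)$ and concentration $c>-\alpha$ is $B(x)=X(B_0(x)/\gamma)$, where $X$ is the driftless subordinator with L\'evy density
\begin{equation}\label{beta}
\frac{\gamma\,\Gamma(1+c)}{\Gamma(1-\alpha)\Gamma(c+\alpha)}\,s^{-1-\alpha}(1-s)^{c+\alpha-1},\qquad 0<s<1.
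\end{equation}
The classical case is $\alpha=0$.

More generally, let $(X(t))_{0\le t\le1}$ be a L\'evy process with no Gaussian part, whose L\'evy measure has a density $\rho$ on $(0,\infty)$ such that
\begin{equation}\label{M}
\rho\text{ is nonincreasing and right-continuous},\qquad \int_0^\infty\rho(s)\,ds=\infty .
\end{equation}
As for any L\'evy measure, $\int\min(1,s^2)\rho(s)\,ds<\infty$. Define
\[
\mu(x)=\int_x^\infty\rho(s)\,ds,\qquad \tilde\mu(x)=\mu(x)+x\rho(x),\qquad H(T)=\inf\{x>0:\tilde\mu(x)\le T\}.
\]
We have $d\tilde\mu(x)=x\,d\rho(x)$, and $\tilde\mu$ decreases from $\infty$ to $0$. Thus $H$ is positive, finite and nonincreasing on $(0,\infty)$, and
\[
\int_0^\infty\frac{\mathbf 1\{H(T)>s\}}{H(T)}\,dT=\int_{(s,\infty)}\frac{-d\tilde\mu(x)}{x}=\rho(s).
\]
Consequently, $X$ can be built from a unit-rate Poisson process $\Pi$ on $(0,1)\times(0,\infty)\times(0,1)$. A point $(\omega,T,U)$ produces the jump $UH(T)$ at time $\omega$, and we call $T$ its \emph{label}. For a driftless subordinator this gives
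\[
X(t)=\sum_{i=1}^\infty U_iH(\Gamma_i)\mathbf 1\{\omega_i\le t\},
\]
where the $\Gamma_i$ are partial sums of independent standard exponential variables. This is Khinchin's representation of a monotone density, written as a series of the type studied by Bondesson (1982) and Rosi\'nski (2001).

The jumps with labels at most $T$ have total intensity $T$. Their L\'evy density is constant below $H(T)$ and equals $\rho$ above it. Hence the remaining jumps have the nonincreasing L\'evy density
\begin{equation}\label{rhoT}
\rho_T(s)=\Big(\rho(s)-\frac{T-\mu(H(T))}{H(T)}\Big)\mathbf 1\{s<H(T)\}.
\end{equation}
For $I=(u,v)$, put $X(I)=X(v-)-X(u)$. For every $T>0$,
\begin{equation}\label{decomp}
X(I)=\sum_{\omega_i\in I,\ T_i\le T}U_iH(T_i)+R(I,T)+|I|\,\delta(T),\qquad \delta(T)=\delta(1)-\frac12\int_1^TH .
\end{equation}
Here $R(I,T)$ is the compensated sum of the jumps in $I$ with labels above $T$. It has mean zero and variance $\frac13|I|\int_T^\infty H^2$. The number $\delta(1)$ specifies the drift and is part of the input. For a driftless subordinator, $\delta(1)=\int s\rho_1(s)\,ds$.

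\medskip
\noindent\textbf{Cost model.} We use the real-number model of Devroye (1986). Arithmetic, comparisons, the integer part, elementary functions and uniform random numbers have unit cost. So does each evaluation of
\begin{equation}\label{oracle}
\mu(x),\qquad H(T),\qquad \int_x^ys\rho(s)\,ds,\qquad\int_0^xs^2\rho(s)\,ds .
\end{equation}
The function $H$ plays the role that $\mu^{-1}$ has in the Ferguson--Klass series. By \eqref{rhoT}, the first two truncated moments of $\rho_T$ are available at bounded cost. The same holds for $\frac12\int_T^{T'}H=\int s(\rho_T-\rho_{T'})\,ds$ and $\frac13\int_T^\infty H^2=\int s^2\rho_T\,ds$. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

\section{Finite Dimensional Description of a Sample Path}
Set $m=18$. Given an open interval $I$ and a level $T\ge0$, consider the $m$ points of $\Pi$ in $I$ with the smallest labels above $T$. These labels are $T_i=T+\Gamma_i/|I|$, $1\le i\le m$. Put
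\[
a=H(T_m),\qquad n_i=\lfloor H(T_i)/a\rfloor,\qquad w_i=H(T_i)/n_i\in[a,2a).
\]
The corresponding jumps can be written as
\begin{equation}\label{jump}
U_iH(T_i)=w_i(J_i+\tfrac12)+w_i\xi_i .
\end{equation}
Given the labels, the $J_i$ are uniform on $\{0,\dots,n_i-1\}$, the $\xi_i$ are uniform on $(-\frac12,\frac12)$, and all are independent. We call $A=(T_i,J_i)_{i\le m}$ the \emph{header}, and these $m$ points the header points. Define
\begin{equation}\label{Z}
\sigma^2=\frac{|I|}3\int_{T_m}^\infty H^2,\qquad L=\sqrt{a^2+\sigma^2},\qquad Z=\frac1L\Big(\sum_{i=1}^mw_i\xi_i+R(I,T_m)\Big).
\end{equation}
The triple $(I,A,Z)$ is the \emph{cell} obtained by opening $I$ at level $T$. It consists of a bounded number of real numbers. If $I$ has no point with label at most $T$, then \eqref{decomp} gives
\begin{equation}\label{incr}
X(I)=\sum_{i=1}^mw_i(J_i+\tfrac12)+LZ+|I|\,\delta(T_m).
\end{equation}

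Call a density \emph{standard} if it is the density of a sum $\sum_{i=1}^kw_i\xi_i+R$ of independent terms with the following properties. There are $6\le k\le18$ variables $\xi_i$, uniform on $(-\frac12,\frac12)$, and $w_i\in[a,2a]$ for some $a>0$. The variable $R$ is a compensated Poisson sum with a nonincreasing L\'evy density $g$ on $(0,a)$. Finally,
\[
\tfrac16\le a^2+\operatorname{Var}R\le1 .
\]
The conditional density of $Z$ given the header is standard.

\begin{lemma}\label{dens}
There is an absolute constant $C_0\ge e$ such that, with $M(x)=C_0e^{-2|x|}$, every standard density $f$ has the following properties.
\begin{enumerate}[(i)]
\item $f$ is continuously differentiable and $f+|f'|\le M$.
\item For $0<\epsilon\le1$, the value $f(x)$ can be computed within $\epsilon$ at cost at most $C(1+|x|)\epsilon^{-3/4}$.
\item A Bernoulli variable with mean $f(x)/M(x)$ can be generated at expected cost at most $Ce^{7|x|/4}$.
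\end{enumerate}
In (ii) and (iii), $a$ and the $w_i$ are given, and the first two truncated moments of $g$ are assumed to be available at bounded cost.
\end{lemma}

The proof is in Appendix A. The next lemma explains the choice $m=3\times6$.

\begin{lemma}\label{shift}
Let $h=f_1*f_2*f_3$, where the $f_i$ are standard. Then, for all $x,u\in\mathbb R$,
\[
h(x)\le3h(x+u)+C\min(1,|u|^3)\,e^{-|x|}.
\]
\end{lemma}

\begin{proof}
Put $e_i=(f_i-f_i(\cdot+u))_+$. Then $f_i\le f_i(\cdot+u)+e_i$ and $0\le e_i\le f_i$. Translation commutes with convolution, so
\[
h\le h(\cdot+u)+e_1*f_2*f_3\le2h(\cdot+u)+e_1*e_2*f_3\le3h(\cdot+u)+e_1*e_2*e_3 .
\]
By Lemma~\ref{dens}(i), $e_i(x)\le C\min(1,|u|)e^{-2|x|}$. The threefold convolution of $e^{-2|x|}$ is at most $Ce^{-|x|}$.
\end{proof}

The \emph{content} of a cell consists of the times $\omega_1,\dots,\omega_m$ of its header points, the variables $\xi_1,\dots,\xi_m$, and the points of $\Pi$ in $I$ with labels above $T_m$. Given the header, these are independent. The times are uniform on $I$, and the remaining points form a unit-rate Poisson process. Write $P$ for this law and $f$ for the density of $Z$ under it.

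Queries may depend on $Z$, so we fix a conditional law for \emph{every} $z$ with $f(z)>0$. Solve $Z=z$ for $\xi_1$, and weight the $P$-law of all the other variables by
\begin{equation}\label{weight}
\frac{(L/w_1)\,\mathbf 1\{|\xi_1|<1/2\}}{f(z)}.
\end{equation}
The mean of the numerator is a continuous version of the density of $Z$, and so equals $f(z)$. We obtain a probability law $P_z$, which is a version of the conditional law of the content given $Z=z$.

Fix an integer $N\ge19$. To \emph{refine} a cell, cut $I$ into $N$ equal parts, and make further cuts at $\omega_1,\dots,\omega_m$ and possibly at one prescribed point $t$. This gives open intervals $I_1,\dots,I_n$, with $n\le2N$ and $|I_j|\le|I|/N$. Reveal all $\omega_i$ and $\xi_i$. Reveal also the \emph{children} $(I_j,A_j,Z_j)$, obtained by opening each $I_j$ at level $T_m$. We write $a_j,\sigma_j,L_j,f_j$ for the quantities belonging to child $j$, and $\Gamma^{(j)}$ for its value of $\Gamma_m$. Put $\Gamma=\sum_j\Gamma^{(j)}$.

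When discussing one refinement, we measure jump sizes in units of the parent's $L$, so that $L=1$. Then
\begin{equation}\label{constraint}
Z=\sum_{i=1}^mw_i\xi_i+\sum_{j=1}^n(W_j+L_jZ_j),\qquad W_j=R(I_j,T_m)-L_jZ_j .
\end{equation}
Here $W_j$ is a function of $A_j$ and $|I_j|$. It is the sum of the child's $m$ midpoint terms in \eqref{jump}, minus $\frac12|I_j|\int H$. The integral runs over the labels from $T_m$ to $T_m+\Gamma^{(j)}/|I_j|$. On this range $a_j\le H\le a\le1$, and therefore
\[
\tfrac13\Gamma^{(j)}a_j^2\le\sigma^2|I_j|/|I|-\sigma_j^2\le\tfrac13\Gamma^{(j)}a^2 .
\]
It follows that
\begin{equation}\label{scales}
|W_j|\le m+\Gamma^{(j)},\qquad L_j^2\le\min\Big\{1,\frac{1+3/\Gamma^{(j)}}N\Big\},\qquad 1\le a^2(1+\Gamma)+\sum_{j=1}^nL_j^2 .
\end{equation}

List the variables $\xi_1,\dots,\xi_m,Z_1,\dots,Z_n$ as $x_1,\dots,x_{m+n}$. Let $\ell_k$ be the coefficient of $x_k$ in \eqref{constraint}. Let $p_k$ be its density under $P$, given the cuts and $\mathbf A=(A_1,\dots,A_n)$. Note that $p_k\le M$ for every $k$.

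\begin{proposition}\label{law}
Under $P_z$, the times $\omega_i$ are independent and uniform on $I$. Given these times, the following statements hold.
\begin{enumerate}[(a)]
\item Given all revealed variables, the contents of the children are independent, with their respective laws $P_{Z_j}$.
\item The law of $(A_j,Z_j)$ has density $h_j(z-W_j-L_jZ_j)/f(z)$ with respect to its law under $P$. Here $h_j$ is the $P$-density of $Z-R(I_j,T_m)$.
\item Let the index $*$ be chosen as a function of $\mathbf A$, and let $x_*$ be determined by $Z=z$. Then $(\mathbf A,(x_k)_{k\ne*})$ has the law
\begin{equation}\label{target}
\frac1{f(z)\,\ell_*}\prod_{k=1}^{m+n}p_k(x_k)\ P(d\mathbf A)\prod_{k\ne*}dx_k .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
The weight \eqref{weight} does not involve the $\omega_i$. Statement (a) holds under $P$, since the restrictions of $\Pi$ to the $I_j$ are independent. By \eqref{constraint}, the weight is a function of the revealed variables, so (a) also holds under $P_z$. Integrating the weight over all variables not belonging to child $j$ gives (b). For $*=1$, statement (c) is the definition of $P_z$. The general case follows by a linear change of variables, because $\ell_*|dx_*|=\ell_1|dx_1|$ when $z$ and the other coordinates are fixed.
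\end{proof}

Define the \emph{rarity} of a cell with $Z=z$ by
\[
r=\frac{G(z)}{f(z)},\qquad G(z)=(1+|z|)^{-5}.
\]
Section 4 shows that a refinement can be generated at expected cost $O(r)$. The following theorem controls the total rarity of the children.

\begin{theorem}\label{contract}
There is an absolute constant $N$ with the following property. For every $\rho$ satisfying \eqref{M}, every cell with $f(z)>0$, and every choice of the extra cut, the rarities $r_j$ of the children satisfy
\[
E_z\Big[\sum_{j=1}^nr_j\Big]\le3N+\frac r4 .
\]
\end{theorem}

\begin{proof}
Condition on the $\omega_i$. The constants in this proof do not depend on $N$. Let $E$ denote expectation over $A_j$ under $P$, and put $v=z-W_j$. Proposition~\ref{law}(b) gives
\begin{equation}\label{two}
f(z)E_z[r_j]\le E\int G(y)h_j(v-L_jy)\,dy,\qquad f(z)=E\int f_j(y')h_j(v-L_jy')\,dy' .
\end{equation}

The variable $Z-R(I_j,T_m)$ is a sum of $18$ uniform variables and a compensated Poisson sum with variance between $\sigma^2/2$ and $\sigma^2$. Divide the uniform variables into three groups of six, and the L\'evy density into three equal parts. This writes $h_j$ as a convolution of three standard densities.

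Apply Lemma~\ref{shift} with $x=v-L_jy$ and $u=L_j(y-y')$, and integrate against $G(y)f_j(y')\,dy\,dy'$. Since $\int G=1/2$ and $f_j\le M$, we obtain from \eqref{two} that
\[
f(z)E_z[r_j]\le\tfrac32f(z)+C\,E\int G(y)\min\{1,L_j^3(1+|y|)^3\}\,e^{-|v-L_jy|}\,dy .
\]
We split the last integral into two parts. If $|L_jy|\le(1+|v|)/2$, then $e^{-|v-L_jy|}\le CG(v)$. As $\int G(y)(1+|y|)^3dy<\infty$, this part is at most $CL_j^3G(v)$. Otherwise $G(y)\le32L_j^5G(v)$. As $\int e^{-|v-L_jy|}dy=2/L_j$, this part is at most $64L_j^4G(v)\le64L_j^3G(v)$.

Now $G(v)\le G(z)(1+|W_j|)^5$, and $\Gamma^{(j)}$ has the gamma$(18,1)$ distribution under $P$. By \eqref{scales},
\[
E_z[r_j]\le\tfrac32+CN^{-3/2}\,r\,E\big[(1+3/\Gamma^{(j)})^{3/2}(1+m+\Gamma^{(j)})^5\big]\le\tfrac32+CN^{-3/2}r .
\]
Summing over at most $2N$ children gives the bound $3N+2CN^{-1/2}r$. It remains to take $N$ sufficiently large.
\end{proof}

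From now on $N$ has this fixed value, so constants depending on it are absolute.

\section{A New Algorithm to Generate the Path}
The user supplies times $t_1,t_2,\ldots\in[0,1]$ one by one. Each $t_k$ may be any measurable function of the earlier answers, all data stored so far by the algorithm, and the user's own independent randomization. We call this information the \emph{history}.

\begin{theorem}\label{main}
There are an algorithm and an absolute constant $C$ such that the following hold in the cost model of Section 2, for every $\rho$ satisfying \eqref{M}, every drift, and every rule for choosing the times.
\begin{enumerate}[(i)]
\item The run can be coupled with a copy of $X$, independent of the user's randomization, so that almost surely the $k$th answer is $(X(t_k-),X(t_k))$ for every $k$.
\item Initialization has expected cost at most $C$. Given the history, each query has expected cost at most $C$.
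\end{enumerate}
These costs exclude operations on a sorted list of stored times. A query needs one search in this list and, in conditional expectation, at most $C$ insertions.
\end{theorem}

With a balanced tree, a list operation takes time logarithmic in the length of the list. Bridge sampling for Brownian motion uses such a list too.

The algorithm stores cells whose intervals cover $(0,1)$ apart from their endpoints, which we call \emph{knots}. At each knot $u$ it stores $X(u-)$ and $X(u)$. Its steps are:
\begin{enumerate}[(1)]
\item To initialize, generate a header for the interval $(0,1)$ at level $0$. Generate $Z$ by rejection from the density $e^{-2|x|}$, using Lemma~\ref{dens}(iii). Compute $X(1)$ from \eqref{incr}, and carry out step (4).
\item On receiving $t$, return the stored values if $t$ is a knot.
\item Otherwise refine the cell containing $t$, with an extra cut at $t$.
\item Test each new cell by computing $\hat f$ with $|\hat f-f(z)|\le G(z)/(48N)$. If $\hat f\le G(z)/(24N)$, the cell fails. Refine every failed cell without an extra cut, and test its children in the same way.
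\item Return the values stored at $t$.
\end{enumerate}
After each refinement, the values at the new knots are computed from left to right by \eqref{jump} and \eqref{incr}.

A refinement of a cell with $Z=z$ is generated as follows, in the notation of Proposition~\ref{law}. Here $q(x)=\frac12e^{-|x|}$, and $C_1$ is the absolute constant in \eqref{K} below.
\begin{enumerate}[(R1)]
\item Generate $\omega_1,\dots,\omega_m$ uniformly on $I$, and make the cuts.
\item Generate the headers $A_1,\dots,A_n$ independently, using exponential variables with mean $2$ instead of mean $1$ for the arrival times.
\item Let $*$ be the first index at which $\ell_k$ is largest. Generate the $x_k$, $k\ne*$, independently from $q$. Solve $Z=z$ in \eqref{constraint} for $x_*$.
\item Continue with probability $K/(C_1G(z))$, and otherwise go back to (R2), where
\[
K=2^{nm}e^{-\Gamma/2}\,\frac{M(x_*)}{\ell_*}\prod_{k\ne*}\frac{M(x_k)}{q(x_k)}.
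\]
\item Generate independent Bernoulli variables with means $p_k(x_k)/M(x_k)$, $1\le k\le m+n$. Accept if all equal one, and otherwise go back to (R2).
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{main}]
We treat a single refinement, then exactness, and then the cost of a query.

\medskip\noindent\textbf{Part I:} We show that (R1)--(R5) generates a refinement under $P_z$ at expected cost at most $Cr$. We have $a\le\ell_*$, and $\ell_k\le2$ for every $k$. Hence \eqref{constraint} and \eqref{scales} give
\[
\ell_*^{-2}\le1+n+\Gamma,\qquad|z|\le nm+\Gamma+2\sum_k|x_k| .
\]
Since $n\le2N$, there is an absolute constant $C_1$ such that
\begin{align}
\frac K{G(z)}&\le C(1+\Gamma)^6e^{-\Gamma/2}\,(1+|x_*|)^5e^{-2|x_*|}\prod_{k\ne*}(1+|x_k|)^5e^{-|x_k|}\nonumber\\
&\le C_1e^{-7|x_*|/4}\prod_{k\ne*}e^{-7|x_k|/8}.\label{K}
\end{align}
Thus the probability in (R4) is at most one.

The likelihood ratio of $P(d\mathbf A)$ to the law in (R2) is $2^{nm}e^{-\Gamma/2}$. Therefore the proposal law, multiplied by the probability of passing (R4) and (R5), equals $f(z)/(C_1G(z))$ times \eqref{target}. The accepted values have the law \eqref{target}, and the expected number of trials is $C_1r$. In particular, every child has $f_j(Z_j)>0$ almost surely.

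Steps (R1)--(R4) have bounded cost. By \eqref{K} and Lemma~\ref{dens}(iii), the expected work spent on (R5) in one trial is at most
\[
C\,E\Big[e^{-7|x_*|/4}\prod_{k\ne*}e^{-7|x_k|/8}\ \sum_ke^{7|x_k|/4}\Big]\le C\int q(x)e^{7|x|/8}\,dx\le C,
\]
where $E$ refers to the proposal law. Wald's identity gives the bound $Cr$.

\medskip\noindent\textbf{Part II:} Consider an ideal run, which makes the same decisions as the algorithm but reads every revealed variable from one Poisson process $\Pi$. We claim that, given the history, the contents of the current cells are independent, each with its law $P_z$. This is true for the first cell. The next cell to be refined and its extra cut are functions of the history. Proposition~\ref{law}(a) holds for every admissible $z$ and every extra cut, so the claim follows by induction.

By Part I, the real and ideal runs have the same transition laws at each refinement, and they start with the same law. Hence their histories have the same law.

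In the ideal run, the header points of a refined cell become knots. Almost surely no other point of $\Pi$ lies on a cut, because the Poisson part of the content has, under $P_z$, a law absolutely continuous with respect to its law under $P$. Thus a child contains no point with label at most the level at which it was opened. Formula \eqref{incr} applies to every cell, and all stored values are values of the process $X$ built from $\Pi$. This proves (i), once we know that step (4) terminates.

\medskip\noindent\textbf{Part III:} A cell that passes the test in step (4) has $r\le48N$. A cell that fails has $r\ge16N$, and for such a cell Theorem~\ref{contract} gives
\begin{equation}\label{half}
E_z\Big[\sum_jr_j\Big]\le r/2 .
\end{equation}
By Lemma~\ref{dens}(ii), testing a cell costs at most $C(1+|z|)^5$. This is at most $Cr$, since $r\ge G(z)e^{2|z|}/C_0$. Together with Part I, this shows that testing, storing and possibly refining a cell has conditional expected cost at most $Cr$.

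When a query arrives, all current cells have passed the test. The cell refined in step (3) therefore has rarity $S_0\le48N$. Let $S_k$ be the total rarity of its $k$th generation descendants created during this query. Given the history, Theorem~\ref{contract} and \eqref{half} yield
\[
E[S_1]\le15N,\qquad E[S_{k+1}]\le\tfrac12E[S_k]\quad(k\ge1).
\]
The conditional expected cost of the query is thus at most $C\sum_{k\ge0}E[S_k]\le78CN$. In particular, step (4) terminates almost surely, and the expected number of new knots is bounded.

Finally, the rejection sampler in step (1) uses $C_0$ trials on average. Each has expected cost at most $C\int e^{-2|x|}e^{7|x|/4}dx$. The first cell has $E[r]\le\int G=1/2$, so the preceding argument also bounds the cost of initialization.
\end{proof}

\begin{corollary}\label{corbeta}
\begin{enumerate}[(a)]
\item Suppose $B_0(x)$ can be evaluated at unit cost. If $c+\alpha\ge1$, Theorem~\ref{main} holds for the beta process, with a constant independent of $\alpha$, $c$ and $B_0$. If $c+\alpha<1$, it holds after the atoms larger than $1/2$ have been generated and sorted. Their expected number is at most $2\gamma$.
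\item Theorem~\ref{main} extends to $X_1-X_2+Y_1+Y_2$, where the terms are independent, $X_1$ and $X_2$ are zero or satisfy \eqref{M}, $Y_1$ is a Brownian motion with drift, and $Y_2$ is a compound Poisson process whose path has been generated in advance.
\end{enumerate}
\end{corollary}

\begin{proof}
For (b), run independent copies of the algorithm for $X_1$ and $X_2$, use Brownian bridges for $Y_1$, and look up $Y_2$ in a sorted list. For (a), the density \eqref{beta} is nonincreasing when $c+\alpha\ge1$. It is always nonincreasing on $(0,1/2)$, and $\mu(1/2)\le2\int s\rho(s)\,ds=2\gamma$. Apply (b).
\end{proof}

For the classical beta process, one can avoid inverting a special function at the price of an initial compound Poisson draw. With $b=\max(c,1)$, the density \eqref{beta} is the sum of $c\gamma(1/s-b)_+$ and a nonnegative integrable function. For the first term, $H(T)=e^{-T/(c\gamma)}/b$, and all four functions in \eqref{oracle} are elementary.

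Adaptive queries also give the inverse of the path exactly.

\begin{corollary}\label{passage}
Let $X$ be a driftless subordinator satisfying \eqref{M}. Fix $x>0$ and put $\tau=\inf\{t:X(t)>x\}$. Almost surely, finitely many queries decide whether $\tau\le1$ and, if so, produce $(\tau,X(\tau-),X(\tau))$. The expected cost is finite if
\[
\int_0^1s\log(1/s)\rho(s)\,ds<\infty .
\]
\end{corollary}

\begin{proof}
A driftless subordinator almost surely passes a fixed level by a jump, with $X(\tau-)\le x<X(\tau)$ (Bertoin, 1996, Theorem III.4). If $X(1)\le x$, stop. Otherwise let $T^*$ be the label of this jump. As long as a cell $(u,v)$ satisfies $X(u)\le x<X(v-)$, query its midpoint. When there is no such cell, $\tau$ is a knot.

Let $Q$ be the number of queries. If $Q>k+1$, then after $k$ queries $\tau$ lies in a cell of length at most $2^{-k}$, and its jump is not a header point of that cell. So there is a point with label below $T^*$ within time $2^{-k}$ of $\tau$. Only finitely many points have such labels, which proves $Q<\infty$. The expected number of pairs of points with labels at most $T$ and times within $2^{-k}$ is at most $T^22^{-k}$. Taking $T=2^{k/3}$ gives
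\begin{equation}\label{Q}
P(Q>k+1)\le P(\tau\le1,\ T^*>2^{k/3})+2^{-k/3}.
\end{equation}

We next bound the density of $X(t)$ on $[x/2,\infty)$, uniformly in $0<t\le1$. Write $X(t)=UY+X'$, where $UY$ is the jump with the smallest label $T_1$ in $(0,t]$ and $Y=H(T_1)$. The density at $y$ is at most $E[Y^{-1}\mathbf 1\{X'\ge y-Y\}]$. Choose $0<\epsilon\le x/4$ with $\int_0^\epsilon s\rho(s)\,ds\le x/16$. On $\{Y\le\epsilon\}$, the variable $X'$ has jumps at most $Y$ and conditional mean at most $x/16$. Chernoff's bound with parameter $1/Y$ then gives
\[
P(X'\ge x/4\mid T_1)\le e^{-x/(8Y)}.
\]
The density is therefore at most $D=1/\epsilon+8/x$ on $[x/2,\infty)$.

If $H(T)\le x/2$, the compensation formula now gives
\[
P(\tau\le1,\ T^*>T)=\int_0^1\!\int_T^\infty\!\int_0^1P\big(x-uH(v)<X(t)\le x\big)\,du\,dv\,dt\le D\int_T^\infty H .
\]
By \eqref{Q}, $E[Q]<\infty$ whenever $\int_1^\infty H(T)\log T\,dT<\infty$. As $H$ is monotone and integrable at infinity, $TH(T)\to0$. For large $T$, therefore,
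\[
\tfrac12H(T)\log T\le\int_0^1uH(T)\log\frac1{uH(T)}\,du .
\]
The integral of the right side over large $T$ is at most $\int_0^1s\log(1/s)\rho(s)\,ds$. Finally, $Q$ is a stopping time, so Theorem~\ref{main}(ii) bounds the expected cost by $C(1+E[Q])$. No sorted list is needed here, since the next cell is among those created by the last query.
\end{proof}

\section{The Need for a Shape Condition}
Without monotonicity there is no representation through $H$. We therefore consider algorithms that access a L\'evy density $\rho$ on $(0,1)$ by requesting values of $\rho$ and its derivatives, of $\mu$, of the Ferguson--Klass function $\mu^{-1}(y)=\inf\{x:\mu(x)\le y\}$, and of $\int_0^xs^j\rho(s)\,ds$ for any integer $j\ge1$. Between requests they may use random numbers and arbitrary measurable computations. Let $\mathcal C$ be the class of nonnegative $C^\infty$ functions on $(0,1)$ that equal $1/s$ in some neighborhoods of $0$ and $1$.

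\begin{theorem}\label{no}
No such algorithm halts almost surely and returns a variable with the law of $X(1)$ for every driftless subordinator $X$ with L\'evy density in $\mathcal C$.
\end{theorem}

\begin{proof}
Suppose there is such an algorithm.

\medskip\noindent\textbf{Part I:} Run it on $\rho_0(s)=1/s$. The \emph{site} of a request is its argument, or its answer in the case of $\mu^{-1}$. Requests at $0$ or beyond $1$ will be unaffected by our construction, and we assign them no site. Choose $k$ so that, with probability at least $1/2$, the run makes at most $k$ requests, uses moments of order at most $k$, and has all its sites in $[2/k,1]$. Call this event $F$.

For positive integers $n$ and $q$, let $F_q\subset F$ be the event that every site is at distance less than $1/(nq)$ from $q^{-1}\mathbb Z$. Divide the $k$-dimensional torus into $n^k$ boxes. By the pigeonhole principle, each outcome in $F$ belongs to $F_q$ for at least $Qn^{-k}-1$ values of $q\le Q$. Hence, for each $n$, there are arbitrarily large $q$ with
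\begin{equation}\label{bohr}
P(F_q)\ge n^{-k}/4 .
\end{equation}

\medskip\noindent\textbf{Part II:} We construct densities that give the same answers on $F_q$. By perturbing the Gauss--Legendre nodes, choose rationals $0<t_0<\dots<t_k<1$ whose interpolatory quadrature weights on $(0,1)$ are positive. Let $l$ be a common denominator. The Vandermonde matrix is invertible, so positivity is stable in the following sense. If the probability measures $\beta_i$ are supported close enough to the $t_i$, then any vector close enough to the moments of orders $0,\dots,k$ of Lebesgue measure is the moment vector of a positive combination of the $\beta_i$. By scaling, this holds on any interval.

Take $n$ large, then $q$ large and satisfying \eqref{bohr}, and then $\epsilon$ small. Put
\[
b=\lceil q/k\rceil/q,\qquad\Lambda=(lq)^{-1}\mathbb Z .
\]
Call the points $j/q\in[b,1]$ grid points. Choose a smooth $\chi$ with values in $[0,1]$ that equals one on $(0,\epsilon)$ and within $1/(nq)$ of the grid points. Require it to vanish outside $(0,2\epsilon)$ and the $2/(nq)$-neighborhoods of the grid points. We keep $\chi\rho_0$ and replace $(1-\chi)\rho_0$.

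Between consecutive grid points $j/q$ and $(j+1)/q$, the normalized measure $(1-\chi)\rho_0\,ds$ is within $O(1/n+k/q)$ of the uniform law in total variation. Replace it by a positive combination of smooth bumps, supported within $\epsilon$ of the points $(j+t_i)/q\in\Lambda$, with the same moments of orders $0,\dots,k$.

On $(0,b)$, let $\beta$ be a smooth probability density supported in $(\epsilon,2\epsilon)$, and let $d\in\{0,1/(2lq)\}$. The signed measure $(1-\chi-d\beta)\,ds$ is close to Lebesgue measure on $(0,b)$. Match its moments of orders $0,\dots,k$ by a positive combination $\psi$ of smooth bumps, supported within $\epsilon$ of the points of $\Lambda$ nearest to the $t_ib$. Replace $(1-\chi)\rho_0$ by $(d\beta+\psi)/s$.

This defines two densities $\rho^{d}\in\mathcal C$. At distance less than $1/(nq)$ from a grid point, each agrees with $\rho_0$. So do its tail and its truncated moments up to order $k$. The tail is strictly decreasing there, so the corresponding inverse values agree too. With the same random numbers, the algorithm therefore has the same output for both densities on $F_q$.

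\medskip\noindent\textbf{Part III:} Let $\epsilon\to0$ with $n$ and $q$ fixed. Under $\rho^d$, the sum of the jumps below $2\epsilon$ has mean tending to $d$ and variance tending to zero. The bumps near $\Lambda$ have bounded total intensity, so the distance of their sum from $\Lambda$ tends to zero in probability. The remaining jumps are within $2/(nq)$ of $\Lambda$, and their number is Poisson with mean at most $\log(2k)$. If there are at most $n/(16l)$ of them, their sum is within $1/(8lq)$ of $\Lambda$. Thus
\[
\limsup_{\epsilon\to0}P\Big(\operatorname{dist}(X(1)-d,\Lambda)\ge\frac1{4lq}\Big)\le p_n:=P\Big(\operatorname{Poisson}(\log(2k))>\frac n{16l}\Big).
\]
No real number is at distance less than $1/(4lq)$ from both $\Lambda$ and $\Lambda+1/(2lq)$. By \eqref{bohr}, exactness forces $n^{-k}/4\le2p_n$. This is false for large $n$, because $p_n$ decreases faster than every power of $n$.
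\end{proof}

\section{Comparison with Other Methods}
The finite approximations discussed in the Introduction produce the whole measure at once, with an error. Theorem~\ref{main} produces only the requested values, with no error and no truncation level.

The published exact samplers that we know of use the particular form of the L\'evy density. They cover tilted stable laws in uniformly bounded expected time (Devroye, 2009), laws for which a certain conditional sampler is available (Chi, 2012), truncated subordinators (Dassios et al., 2020), and tempered stable laws of infinite variation (Grabchak, 2026). Cloud \& Huber (2017) generate Vervaat perpetuities, and hence the total mass of the classical beta process with $c=1$, in time $O(\gamma\log\gamma)$ for large $\gamma$. Bladt \& Gonz\'alez C\'azares (2025) simulate beta process posteriors along a specified sequence of times. These methods generate increments. Theorem~\ref{main} also allows an increment that has already been reported to be split repeatedly, at points chosen by the user. For discrete random objects, this kind of access was studied by Biswas et al.\ (2020).

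For first passage, the closest results are those of Chi (2016) and Gonz\'alez C\'azares et al.\ (2023). The latter prove that the running time has all moments, for nonincreasing boundaries and for L\'evy measures that are truncated tempered stable up to a finite measure. Corollary~\ref{passage} treats only a constant level and a bounded time interval. On the other hand, it needs no stable-like behavior or regular variation at the origin.

Two of our devices are borrowed. Deciding a rejection step from converging approximations is the series method (Devroye, 1986; see also Devroye \& Neininger, 2002). Conditioning on a sum by solving for one coordinate appears in DeSalvo (2018). In addition, Lemma~\ref{shift} is close in spirit to the theorem of Bobkov et al.\ (2014) that a convolution of three densities of bounded variation has finite Fisher information.

\section{Conclusions}
A path of a L\'evy process satisfying \eqref{M} can be explored exactly and adaptively. Given the functions \eqref{oracle}, the expected cost per query is bounded by an absolute constant, apart from list operations. Theorem~\ref{no} shows that smoothness of the L\'evy density cannot replace the shape condition. These are results about the real-number model. The constants in our proof are very large, and we make no claim about practical speed. The algorithm also conditions only on values it has generated itself, so bridges to an externally prescribed endpoint are not covered.

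\appendix
\section{Proof of Lemma~\ref{dens}}
Let $Z=\sum_iw_i\xi_i+R$ have the standard density $f$ and characteristic function $\phi$. Put $\sigma^2=\operatorname{Var}R$ and $\operatorname{sinc}u=(\sin u)/u$. Then
\[
\phi(\theta)=e^{-\Psi(\theta)}\prod_i\operatorname{sinc}(w_i\theta/2),\qquad\Psi(\theta)=\int_0^a(1-e^{\mathrm i\theta s}+\mathrm i\theta s)g(s)\,ds .
\]

\noindent\textbf{Part I:} We have $\operatorname{sinc}^2u\le(1+u^2/3)^{-1}$. Indeed, this says that $\sin^{-2}u\ge u^{-2}+1/3$. For $0<|u|<\pi$ it follows from the Laurent series, whose coefficients are nonnegative. For $|u|\ge\pi$ the right side is below one. Since $1-t\ge(1-t^2)/2$, we also get
\[
1-\operatorname{sinc}u\ge\frac{u^2}{2(3+u^2)}.
\]
By monotonicity, $g(s)=\int_0^\infty\mathbf 1\{s<y(t)\}\,dt$ almost everywhere, with $0\le y(t)\le a$. Thus $\sigma^2=\frac13\int y(t)^3dt$, and
\[
\operatorname{Re}\Psi(\theta)=\int y(t)\big(1-\operatorname{sinc}(\theta y(t))\big)\,dt\ge\frac{\sigma^2\theta^2}{2(1+a^2\theta^2/3)}\ge\frac{\sigma^2\theta^2}{8(1+a^2\theta^2/12)}.
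\]
The uniform factors contribute at most $(1+a^2\theta^2/12)^{-3}$. Using $e^{-x}\le(1+x/3)^{-3}$ for $x\ge0$, we obtain
\begin{equation}\label{cf}
|\phi(\theta)|\le\Big(1+\frac{a^2\theta^2}{12}+\frac{\sigma^2\theta^2}{24}\Big)^{-3}\le\Big(1+\frac{\theta^2}{144}\Big)^{-3}.
\end{equation}
By Fourier inversion, $f$ is twice continuously differentiable, with $|f'|+|f''|\le C$.

Since $a\le1$ and $\sigma^2\le1$, we have $E[e^{8|Z|}]\le C$. The Lipschitz bound on $f$ gives
\[
f(x)^2\le C\,P(|Z|\ge|x|)\le Ce^{-8|x|}.
\]
Taylor's formula and $f\ge0$ give $f'(x)^2\le2\|f''\|_\infty f(x)$. These two bounds prove (i).

\medskip\noindent\textbf{Part II:} Let $n=\lceil\epsilon^{-1/2}\rceil$, $s_j=aj^2/n^2$ and $D_j=(s_{j-1},s_j]$. Put $v_j=\int_{D_j}s^2g(s)\,ds$ and, for $j\ge2$, $u_j=\int_{D_j}sg(s)\,ds$. The function
\[
k_\theta(s)=\frac{1-e^{\mathrm i\theta s}+\mathrm i\theta s}s=\mathrm i\theta\int_0^1(1-e^{\mathrm i\theta st})\,dt
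\]
satisfies $|k_\theta''|\le|\theta|^3/3$. Omitting terms with $u_j=0$, define
\[
\Psi_n(\theta)=\frac{v_1\theta^2}2+\sum_{j=2}^nu_j\,k_\theta(v_j/u_j).
\]
The error on $D_1$ is at most $|\theta|^3av_1/(6n^2)$. On $D_j$, $j\ge2$, the measure $sg(s)\,ds$ has been moved to its barycenter, so the error is at most $|\theta|^3u_j|D_j|^2/24$. Moreover, $|D_j|^2\le9as_{j-1}/n^2$ and $u_js_{j-1}\le v_j$. Summing gives
\[
|\Psi(\theta)-\Psi_n(\theta)|\le|\theta|^3a\sigma^2/n^2\le\epsilon|\theta|^3 .
\]
Let $\phi_n$ be $\phi$ with $\Psi_n$ in place of $\Psi$, and put $\Theta=\epsilon^{-1/5}$. For $|\theta|\le\Theta$ the last bound is at most one, and hence
\begin{equation}\label{phin}
|\phi_n(\theta)-\phi(\theta)|\le2\epsilon|\theta|^3|\phi(\theta)| .
\end{equation}

Put $\lambda=|x|+\log(1/\epsilon)+2\pi$ and $\theta_j=2\pi j/\lambda$. By (i) and \eqref{cf}, Poisson summation applies:
\[
\sum_{j\in\mathbb Z}f(x+j\lambda)=\frac1\lambda\sum_{j\in\mathbb Z}\phi(\theta_j)e^{-\mathrm i\theta_jx}.
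\]
By (i), the terms with $j\ne0$ on the left sum to at most $C\epsilon$. On the right, the frequencies have spacing at most one. By \eqref{cf}, dropping those with $|\theta_j|>\Theta$ changes the expression by at most $C\Theta^{-5}=C\epsilon$. By \eqref{cf} and \eqref{phin}, replacing $\phi$ by $\phi_n$ in the remaining terms changes it by at most $C\epsilon$. We have computed $f(x)$ within $C\epsilon$, at cost at most
\[
Cn\lambda\Theta\le C(1+|x|)\,\epsilon^{-7/10}\big(1+\log(1/\epsilon)\big)\le C(1+|x|)\,\epsilon^{-3/4}.
\]
Dividing $\epsilon$ by an absolute constant proves (ii).

\medskip\noindent\textbf{Part III:} Generate a uniform variable $V$. For $j=1,2,\ldots$, compute $f(x)$ within $\epsilon_j=2^{-j}e^{-2|x|}$. Stop when the approximation differs from $VM(x)$ by more than $\epsilon_j$. At that point we know whether $VM(x)<f(x)$. Stage $j+1$ is reached only if $|VM(x)-f(x)|\le2\epsilon_j$, which has probability at most $4\cdot2^{-j}$. By (ii), the expected cost is at most
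\[
C(1+|x|)e^{3|x|/2}\sum_{j\ge1}2^{-j/4}\le Ce^{7|x|/4}.
\]
This proves (iii). \hfill$\square$

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Al Labadi, L. \& Zarepour, M. (2014). On approximations of the beta process in latent feature models. arXiv:1411.3434.
\item Avramidis, A. N., L'Ecuyer, P. \& Tremblay, P.-A. (2003). Efficient simulation of gamma and variance-gamma processes. \emph{Proc. Winter Simulation Conference}.
\item Bertoin, J. (1996). \emph{L\'evy Processes}. Cambridge University Press.
\item Biswas, A. S., Rubinfeld, R. \& Yodpinyanee, A. (2020). Local access to huge random objects through partial sampling. \emph{Proc. ITCS}.
\item Bladt, M. \& Gonz\'alez C\'azares, J. (2025). Bayesian non-parametric survival estimation: stochastic hyperparameter sequences and distribution splicing. arXiv:2505.01604.
\item Bobkov, S. G., Chistyakov, G. P. \& G\"otze, F. (2014). Fisher information and the central limit theorem. \emph{Probab. Theory Related Fields} 159.
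\item Bondesson, L. (1982). On simulation from infinitely divisible distributions. \emph{Adv. Appl. Probab.} 14.
\item Campbell, T., Huggins, J. H., How, J. P. \& Broderick, T. (2019). Truncated random measures. \emph{Bernoulli} 25.
\item Chi, Z. (2012). On exact sampling of nonnegative infinitely divisible random variables. \emph{Adv. Appl. Probab.} 44.
\item Chi, Z. (2016). On exact sampling of the first passage event of a L\'evy process with infinite L\'evy measure and bounded variation. \emph{Stochastic Process. Appl.} 126.
\item Cloud, K. \& Huber, M. (2017). Fast perfect simulation of Vervaat perpetuities. \emph{J. Complexity} 42.
\item Damien, P., Laud, P. W. \& Smith, A. F. M. (1995). Approximate random variate generation from infinitely divisible distributions with applications to Bayesian inference. \emph{J. Roy. Statist. Soc. B} 57.
\item Dassios, A., Lim, J. W. \& Qu, Y. (2020). Exact simulation of a truncated L\'evy subordinator. \emph{ACM Trans. Model. Comput. Simul.} 30.
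\item DeSalvo, S. (2018). Probabilistic divide-and-conquer: deterministic second half. \emph{Adv. Appl. Math.} 92.
\item Devroye, L. (1986). \emph{Non-Uniform Random Variate Generation}. Springer.
\item Devroye, L. (2009). Random variate generation for exponentially and polynomially tilted stable distributions. \emph{ACM Trans. Model. Comput. Simul.} 19.
\item Devroye, L. \& Neininger, R. (2002). Density approximation and exact simulation of random variables that are solutions of fixed-point equations. \emph{Adv. Appl. Probab.} 34.
\item Ferguson, T. S. \& Klass, M. J. (1972). A representation of independent increment processes without Gaussian components. \emph{Ann. Math. Statist.} 43.
\item Gaines, J. G. \& Lyons, T. J. (1997). Variable step size control in the numerical solution of stochastic differential equations. \emph{SIAM J. Appl. Math.} 57.
\item Gonz\'alez C\'azares, J. I., Lin, F. \& Mijatovi\'c, A. (2023). Fast exact simulation of the first-passage event of a subordinator. arXiv:2306.06927.
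\item Grabchak, M. (2026). Exact simulation from tempered stable distributions with infinite variation ($\alpha\ge1$). arXiv:2604.17732.
\item Hjort, N. L. (1990). Nonparametric Bayes estimators based on beta processes in models for life history data. \emph{Ann. Statist.} 18.
\item Lee, J., Miscouridou, X. \& Caron, F. (2019). A unified construction for series representations and finite approximations of completely random measures. arXiv:1905.10733.
\item Nguyen, T. D., Huggins, J., Masoero, L., Mackey, L. \& Broderick, T. (2020). Independent finite approximations for Bayesian nonparametric inference. arXiv:2009.10780.
\item Paisley, J. \& Carin, L. (2009). Nonparametric factor analysis with beta process priors. \emph{Proc. ICML}.
\item Rosi\'nski, J. (2001). Series representations of L\'evy processes from the perspective of point processes. In \emph{L\'evy Processes: Theory and Applications}. Birkh\"auser.
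\item Teh, Y. W. \& G\"or\"ur, D. (2009). Indian buffet processes with power-law behavior. \emph{Proc. NIPS}.
\item Thibaux, R. \& Jordan, M. I. (2007). Hierarchical beta processes and the Indian buffet process. \emph{Proc. AISTATS}.
\end{list}}

\end{document}
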